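# Log-normal degeneracies and power laws from sampling in local filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degeneracy of a filter output is the number of inputs that produce it. We study its distribution for arbitrary translation-invariant local filters with independent inputs and finitely many output symbols, in any dimension and with open boundaries. We prove that the degeneracy seen by a random input is asymptotically log-normal unless the filter is flat. For filters of finite range, flatness forces all possible outputs to be equally likely up to a surface factor. For nonarithmetic filters we also prove a local limit theorem in integrated form. It implies that random data sets obey Zipf's law for most sizes in a window around $e^H$, where $H$ is the output entropy. Under a further local condition, a whole interval of exponentially large data set sizes gives exact limit laws with power-law tails, and every positive exponent occurs. For random bits, this condition holds for every one-dimensional pattern filter of length at least two, and for the isolated-ones filter in every dimension.

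## I. Introduction

A filter that compresses its input sends many inputs to the same output. Their number is the degeneracy of that output. The same quantity appears as the size of a basin of attraction in jammed systems, where simulations find nearly log-normal distributions [1,2]. It also appears in inference, as the frequency of a state in a sample. There the distributions are often close to power laws, in particular to Zipf's law. This has been attributed to criticality [3], to hidden variables shared by the whole system [4,5], and to maximally informative representations [6,7].

Baxter, da Costa, Dorogovtsev and Mendes [8] tested these ideas on a solvable example, the filter that marks the isolated ones in a ring of bits. For the complete set of inputs they found a broad distribution that decays faster than a power law. For small random sets of inputs they found distributions that could be mistaken for power laws. They expected similar behavior from more general filters, and later studied filters on networks [9]. Their exact solution uses a factorization of the degeneracy that a general filter does not have.

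This leaves two questions. Is there a degeneracy distribution common to local filters? Are the power laws in samples only apparent? We obtain the following answers.

1. Every local filter with independent inputs is either flat or has log-normal degeneracies, in any dimension and with open boundaries (Theorem 1). For finite-range filters of random bits on a line, flat filters are constant or have bounded degeneracies (Theorem 2).
2. Every nonarithmetic local filter produces Zipf's law in random data sets, for most sizes $N$ with $\ln N$ near the output entropy (Theorem 3).
3. Filters with a local structure that we call a switch produce power laws of every positive exponent, selected by $N$ (Theorem 4). All pattern filters tabulated in Ref. [8] have a switch.

In one dimension, log-normality of word probabilities goes back to Ibragimov [10], and a theorem of Haydn [11] covers all finite-range filters. One-dimensional arguments cut the system into nearly independent blocks. In two or more dimensions the cuts contain at least of order $\sqrt n$ of the $n$ sites, which is the size of the fluctuations being studied. Results for Gibbs measures do not apply either, since even a nearest-neighbor filter of independent bits can produce a non-Gibbsian output [12]. To our knowledge the general central limit theorem is new in dimension two and higher, and the general local limit theorem is new in every dimension.

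Our proof shows that the response of the degeneracy to one input always has an infinite-volume limit. The passage from such a limit to a central limit theorem is the martingale method of Refs. [13–15]. A local limit theorem is harder, because no rate of convergence is available and there need not be an independent summand as in Ref. [16]. We combine a covariance identity of the kind used in Stein's method [17,18] with Wiener's Tauberian theorem. A different use of resampling for local limit theorems appears in Ref. [19].

That Zipf's exponent belongs to the typical probability is a familiar thermodynamic heuristic [3]. The limit law in Theorem 4 is the Karlin–Rouault law [20,21]. It was obtained for independent coordinates by Khmaladze [22], and related results for multiplicative cascades are due to Bertoin [23].

Section II defines local filters, and Sec. III treats the response to one input. Section IV proves the log-normal law, and Sec. V describes its exceptions. Sections VI and VII concern random data sets, and Sec. VIII discusses the results. The longer derivations are in the Appendices.

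## II. Local filters and their degeneracies

The input $X=(X_i)_{i\in\mathbb Z^D}$ consists of independent, identically distributed variables with values in any probability space. A filter produces the output $Y_i=f\big((X_{i+j})_{j\in\mathbb Z^D}\big)$, where $f$ is measurable and takes $q<\infty$ values. The filter has *range* $r$ if $f$ reads only a set of sites contained in $[-r,r]^D$. Distances are measured in the maximum norm unless stated otherwise.

Let $X'$ be an independent copy of $X$, and let $X^i$ be $X$ with $X_i$ replaced by $X'_i$. Let $\rho_i$ be the smallest $R\ge0$ such that the outputs of $X$ and $X^i$ agree at all sites farther than $R$ from $i$. We call the filter **local** if all moments of $\rho_0$ are finite.

Every finite-range filter is local. So is a finite-range filter applied to a finite Markov chain with positive transition probabilities, because such a chain can be generated from independent variables with regenerations. Another example is random sequential adsorption with nearest-neighbor exclusion, where the inputs are arrival times and the output is the jammed state. There a change travels only along paths of increasing times, so $P(\rho_0>R)\le(2D)^{R+1}/(R+1)!$.

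For a finite set $\Lambda$, write $p_\Lambda(y)=P(Y_\Lambda=y)$ and
$$W_\Lambda=-\ln p_\Lambda(Y_\Lambda).\tag{1}$$
When $\Lambda$ is a cube with $n=L^D$ sites we drop the subscript. The mean $H_n=EW$ is the output entropy, called resolution in Ref. [8]. Its density is $h=\lim H_n/n$.

For uniformly random bits and range $r$, the output in the cube is a function of $(L+2r)^D$ bits. This is what we mean by open boundaries. The complete data set has $N_{\rm all}=2^{(L+2r)^D}$ inputs, and an output has degeneracy $d(y)=N_{\rm all}\,p(y)$. A random input therefore sees
$$\ln d=\ln N_{\rm all}-W.\tag{2}$$
We state the general results for $W$. The symbol $\simeq$ means that a ratio tends to one as $n\to\infty$.

## III. Response to a single input

Define
$$\Delta_{i,\Lambda}=W_\Lambda(X^i)-W_\Lambda(X).\tag{3}$$
Although the output changes only near $i$, this response can depend on the output arbitrarily far away.

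**Lemma 1.** *For a local filter, the fourth moments of $\Delta_{i,\Lambda}$ are bounded uniformly in $i$ and $\Lambda$. As $\Lambda\uparrow\mathbb Z^D$, the response converges in $L^2$ to a limit $\Delta_i$, which is a translate of $\Delta_0$. For cubes,*
$$\sum_{i\in\mathbb Z^D}E\big(\Delta_{i,\Lambda}-\mathbf 1_{i\in\Lambda}\,\Delta_i\big)^2=o(n).\tag{4}$$

*Proof.* Let $B$ be the cube of radius $R$ around $i$, and put
$$Q_\Lambda(X)=p_\Lambda(Y_\Lambda)/p_{\Lambda\setminus B}(Y_{\Lambda\setminus B}).$$
This is the conditional probability of the pattern seen in $B\cap\Lambda$, given the rest of $Y_\Lambda$. There are at most $q^{|B|}$ patterns, so
$$P(Q_\Lambda<e^{-t})\le q^{|B|}e^{-t}.\tag{5}$$
On the event $\rho_i\le R$, the denominator is the same for $X$ and $X^i$. On this event,
$$\Delta_{i,\Lambda}=\ln Q_\Lambda(X)-\ln Q_\Lambda(X^i).\tag{6}$$
Since $X$ and $X^i$ have the same law and $Q_\Lambda\le1$,
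$$P(|\Delta_{i,\Lambda}|>t)\le P(\rho_0>R)+2q^{|B|}e^{-t}.$$
For large $t$, take the largest $R$ with $q^{|B|}\le e^{t/2}$. Then $R$ is of order $t^{1/D}$, and the bound decays faster than every power of $t$. This proves the moment bound.

Now fix $B$. For each pattern $u$, the martingale convergence theorem gives
$$P(Y_B=u\mid Y_{\Lambda\setminus B})\to P(Y_B=u\mid Y_{\mathbb Z^D\setminus B})\quad\text{in }L^2.$$
The error decreases when $\Lambda$ is enlarged, so the convergence is uniform over sets containing a large cube around $i$. Thus $Q_\Lambda$ converges in probability. Its limit is positive by Eq. (5), so $\ln Q_\Lambda$ converges in probability too. Since $R$ is arbitrary, Eq. (6) shows that $\Delta_{i,\Lambda}$ is Cauchy in probability. The moment bound gives convergence in $L^2$.

It follows that the sites of $\Lambda$ contribute $o(n)$ to Eq. (4). If $i$ is at distance $j\ge1$ from $\Lambda$, then $\Delta_{i,\Lambda}=0$ unless $\rho_i\ge j$. Hence $E\Delta_{i,\Lambda}^2\le C\,P(\rho_0\ge j)^{1/2}$. There are $O((L+j)^{D-1})$ such sites, so the exterior contributes $O(L^{D-1})$. ∎

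Let $\mathbb G$ be the smallest closed subgroup of $\mathbb R$ that contains $\Delta_0$ almost surely. We call the filter

- **flat** if $\mathbb G=\{0\}$,
- **arithmetic** if $\mathbb G=a\mathbb Z$ with $a>0$,
- **nonarithmetic** if $\mathbb G=\mathbb R$.

Any finite set of inputs can be resampled one site at a time. The resulting change in $W_\Lambda$ therefore also converges in $L^2$, and its limit lies in $\mathbb G$.

## IV. Degeneracy distribution for the complete data set

**Theorem 1.** *Consider a local filter in any dimension, with open boundaries.*

*(i) The limit $\sigma^2=\lim\operatorname{Var}(W)/n$ exists and is finite. It vanishes exactly when the filter is flat.*

*(ii) If the filter is not flat, $(W-H_n)/(\sigma\sqrt n)$ converges in law to a standard Gaussian.*

*(iii) Let $g_n$ be the Gaussian density with mean $H_n$ and variance $\sigma^2n$. If the filter is nonarithmetic, then for every integrable function $\phi$,*
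$$\int_{\mathbb R}\Big|\,E\,\phi(s-W)-g_n(s)\int\phi\,\Big|\,ds\to0.\tag{7}$$
*If it is arithmetic, the same holds after an independent variable uniform on $[0,a]$ is added to $W$.*

We say that a relation holds **for most $s$** if there are sets $S_n$ with $\int_{S_n}g_n\to1$ such that it holds along every sequence $s_n\in S_n$. When $\int\phi\neq0$, Markov's inequality turns Eq. (7) into $E\phi(s-W)\simeq g_n(s)\int\phi$ for most $s$. A diagonal choice handles countably many $\phi$ at once.

Take $\phi(v)=e^{-v}\mathbf 1_{v\ge0}$. Then $e^sE\phi(s-W)$ counts the outputs with $p(y)\ge e^{-s}$. For a nonarithmetic finite-range filter of bits, the number of outputs with degeneracy at least $d$ is consequently
$$\mathcal N_{\rm cum}(d)\simeq\frac{N_{\rm all}}{d\sqrt{2\pi\sigma^2n}}\exp\Big[-\frac{\ln^2(d/d_*)}{2\sigma^2n}\Big],\qquad d_*=N_{\rm all}e^{-H_n},\tag{8}$$
for most $s=\ln(N_{\rm all}/d)$. This describes the range of degeneracies that accounts for almost all inputs. We prove Theorem 1 in four steps.

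### A. The variance

Order the sites lexicographically. Let $\mathcal F_i$ be generated by the inputs up to and including $i$, and set
$$\xi_{i,\Lambda}=-E[\Delta_{i,\Lambda}\mid\mathcal F_i],\qquad \xi_i=-E[\Delta_i\mid\mathcal F_i].$$
Thus $\xi_{i,\Lambda}$ is $E[W\mid\mathcal F_i]$ minus its average over $X_i$. We have the orthogonal decomposition
$$W-H_n=\sum_{i\in\mathbb Z^D}\xi_{i,\Lambda}.\tag{9}$$
For a function of finitely many inputs this decomposition is a telescoping sum, and it extends to $L^2$ by density. Conditional expectation is a contraction, so Eq. (4) holds also for the $\xi$'s. Hence $\operatorname{Var}(W)/n\to\sigma^2=E\xi_0^2$. This vanishes for a flat filter.

For the converse, fix a cube $B$ centered at the origin and pack $(1+o(1))n/|B|$ disjoint translates $B+j$ into $\Lambda$. The variables $V_j=E[W-H_n\mid X_{B+j}]$ are projections onto mutually orthogonal subspaces, so $\sum_jEV_j^2\le\operatorname{Var}W$. Also,
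$$E[\Delta_{j,\Lambda}\mid X_{B+j},X'_j]=V_j(X^j)-V_j(X).$$
Taking second moments, averaging over $j$ and using Lemma 1 gives
$$E\big(E[\Delta_0\mid X_B,X'_0]\big)^2\le4|B|\sigma^2.$$
If $\sigma=0$, letting $B\uparrow\mathbb Z^D$ gives $\Delta_0=0$. This proves (i). From now on $\sigma>0$.

### B. A kernel identity

Let $\mu_n$ be the law of $W$, and let $\|\cdot\|$ denote the norm of $L^1(\mathbb R)$. For a random integrable function $K$ and a fixed one $\kappa$,
$$\int\big|E\,K(s-W)-(\mu_n*\kappa)(s)\big|\,ds\le E\|K-\kappa\|.\tag{10}$$
This follows from Fubini's theorem, however $K$ depends on $W$.

Define $T(s)=E[(W-H_n)\mathbf 1_{W>s}]$. This function is nonnegative and has integral $\operatorname{Var}W$. The variable $W+\Delta_{i,\Lambda}=W(X^i)$ does not involve $X_i$, while $\xi_{i,\Lambda}$ averages to zero over $X_i$. So $E[\xi_{i,\Lambda}\mathbf 1_{W+\Delta_{i,\Lambda}>s}]=0$, and Eq. (9) gives
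$$T(s)=\sum_iE\,\kappa_{i,\Lambda}(s-W),\qquad \kappa_{i,\Lambda}(v)=\xi_{i,\Lambda}\big(\mathbf 1_{v<0}-\mathbf 1_{v<\Delta_{i,\Lambda}}\big).\tag{11}$$

Define $\kappa_i$ in the same way from $\xi_i$ and $\Delta_i$, and put $\kappa=E\kappa_0$. Since $\|\kappa_0\|=|\xi_0\Delta_0|$, the function $\kappa$ is integrable, and
$$\int\kappa=-E\,\xi_0\Delta_0=\sigma^2.$$
The identity $\|\mathbf 1_{v<b}-\mathbf 1_{v<b'}\|=|b-b'|$, Eq. (4) and the Cauchy–Schwarz inequality give
$$\sum_iE\|\kappa_{i,\Lambda}-\mathbf 1_{i\in\Lambda}\kappa_i\|=o(n).$$
The $\kappa_i$ are translates of one function of the independent field $(X,X')$. The mean ergodic theorem therefore gives $E\|n^{-1}\sum_{i\in\Lambda}\kappa_i-\kappa\|\to0$. This function-valued version follows from the scalar one by approximating $\kappa_0$ by random functions with finitely many values. Equations (10) and (11) now yield
$$\|T/n-\mu_n*\kappa\|\to0.\tag{12}$$

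### C. The central limit

Let $\widetilde W=(W-H_n)/\sqrt n$ and $\chi_n(u)=Ee^{\mathrm iu\widetilde W}$. For $F$ with bounded continuous derivative, Fubini's theorem gives $E[(W-H_n)F(W)]=\int F'T$. Apply this to $F(s)=e^{\mathrm iu(s-H_n)/\sqrt n}$ and use Eq. (12). Uniformly for bounded $u$,
$$\chi_n'(u)=-u\chi_n(u)\int\kappa(v)e^{\mathrm iuv/\sqrt n}\,dv+o(1)=-\sigma^2u\chi_n(u)+o(1).$$
Since $\chi_n(0)=1$, we get $\chi_n(u)\to e^{-\sigma^2u^2/2}$. This proves (ii).

### D. The local limit

Let $\mathcal I$ be the set of complex integrable functions that satisfy Eq. (7). It is a closed subspace, because the maps $\phi\mapsto\mu_n*\phi-g_n\int\phi$ have norm at most two. It is translation invariant, because $\|g_n(\cdot-v)-g_n\|\to0$ for fixed $v$. We exhibit two of its elements.

First, (ii) and the bounded second moments of $\widetilde W$ give, for each $v$,
$$n^{-1/2}\,T(H_n+v\sqrt n)=E[\widetilde W\mathbf 1_{\widetilde W>v}]\to\sigma^2\,\frac{e^{-v^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}.$$
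These functions are nonnegative and their integrals tend to $\sigma^2$. By Scheffé's lemma, $\|T/n-\sigma^2g_n\|\to0$. With Eq. (12), this shows that $\kappa\in\mathcal I$.

Second, let $\tau$ be the law of $\Delta_0$, and let $\varphi$ be a fixed Gaussian density. Each $W+\Delta_{i,\Lambda}$ has the same law as $W$, so
$$(\mu_n*\varphi)(s)=E\,K(s-W),\qquad K(v)=\frac1n\sum_{i\in\Lambda}\varphi(v-\Delta_{i,\Lambda}).$$
Lemma 1 and the ergodic theorem give $E\|K-\tau*\varphi\|\to0$. By Eq. (10), the function $\varphi-\tau*\varphi$, which has integral zero, belongs to $\mathcal I$.

The Fourier transform of $\varphi-\tau*\varphi$ vanishes only where $Ee^{\mathrm it\Delta_0}=1$. The transform of $\kappa$ equals $\sigma^2\neq0$ at $t=0$. In the nonarithmetic case the two transforms thus have no common zero. In the arithmetic case their common zeros are nonzero multiples of $2\pi/a$.

We use the following form of Wiener's theorem [24, Sec. 7.2]. Suppose the Fourier transforms of the members of a closed translation-invariant subspace of $L^1(\mathbb R)$ have a countable, possibly empty, set $Z$ of common zeros. Then the subspace contains every integrable function whose transform vanishes on $Z$.

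In the nonarithmetic case this gives $\mathcal I=L^1(\mathbb R)$. In the arithmetic case it gives $\phi*a^{-1}\mathbf 1_{[0,a]}\in\mathcal I$ for every integrable $\phi$. This proves (iii). ∎

For finite range, part (ii) also holds on a ring. Indeed, $n-2r$ consecutive outputs have the same law as on a line, and the other $2r$ outputs add to $W$ a nonnegative term of mean at most $2r\ln q$.

## V. Exceptions to the log-normal law

Flatness is a strong restriction on a filter.

**Theorem 2.** *Let a finite-range filter be flat.*

*(i) Any two outputs $u,u'$ of positive probability in a cube of side $L$ satisfy*
$$|\ln p(u)-\ln p(u')|\le[(L+4r)^D-L^D]\ln q.$$

*(ii) If $D=1$ and the inputs are uniformly random bits, then either the filter is constant or its degeneracies are bounded independently of $n$.*

The proof is in Appendix A. For finite-range filters of random bits on a line, it means that every nonconstant filter that loses information at a positive rate has log-normal degeneracies.

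Theorem 1 does not extend to arbitrary networks of bounded degree. Appendix B constructs filters on $2n$ bits in which every input and output has boundedly many connections and $\operatorname{Var}(\ln d)\ge cn$, yet at least a quarter of all inputs have $d=1$.

## VI. Zipf's law for random data sets

We now filter $N$ independent random inputs. Let $\mathcal N_{\rm cum}(k;N)$ be the number of outputs that occur at least $k$ times. Let $\Pi_k(u)$ be the probability that a Poisson variable of mean $u$ is at least $k$. If $|N-N'|\le1$, then
$$\Big|E\mathcal N_{\rm cum}(k;N)-\sum_y\Pi_k(N'p(y))\Big|\le2,\qquad \operatorname{Var}\mathcal N_{\rm cum}(k;N)\le E\mathcal N_{\rm cum}(k;N).\tag{13}$$
For the first bound, the binomial law with parameters $N,p$ is within $p$ of the Poisson law of mean $Np$ in total variation [25]. That law is within $p$ of the Poisson law of mean $N'p$, and $\sum_yp(y)=1$. The second bound holds because increasing functions of distinct multinomial counts are negatively correlated [26].

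Integration by parts gives, for $0<\beta<k$,
$$\int_0^\infty u^{-\beta-1}\Pi_k(u)\,du=\frac{\Gamma(k-\beta)}{\beta\,\Gamma(k)}.\tag{14}$$

**Theorem 3.** *Consider a nonarithmetic local filter with open boundaries. For most $s$, a data set of size $N=\lfloor e^s\rfloor$ satisfies, in probability and for every fixed $k\ge2$,*
$$\mathcal N_{\rm cum}(k;N)\simeq\frac{N\,g_n(s)}{k-1}.\tag{15}$$
*For any sequence $k=k_n\ge2$, the same relation holds for most $s$ with $N=\lfloor ke^s\rfloor$.*

*Proof.* Put $\phi_k(v)=e^{-v}\Pi_k(e^v)$. Then $\sum_y\Pi_k(e^sp(y))=e^sE\phi_k(s-W)$, and $\int\phi_k=1/(k-1)$ by Eq. (14).

Since $W\ge0$, the central limit theorem forces $H_n/\sqrt n\to\infty$. For most $s$ we thus have $s\ge\sqrt n$ and $g_n(s)\ge1/n$, so $e^sg_n(s)\to\infty$. Equations (7) and (13), with Chebyshev's inequality, prove the first statement.

The probability densities $(k-1)\phi_k(v+\ln k)$ converge almost everywhere to $e^{-v}\mathbf 1_{v>0}$ as $k\to\infty$. They therefore converge in $L^1$ and form a precompact set. Equation (7) holds uniformly on precompact sets, which proves the second statement. ∎

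The number of outputs seen exactly $k$ times is therefore proportional to $1/[k(k-1)]$, which is Zipf's law. The second statement also shows how the law ends. The cumulative count carries the factor $g_n(\ln(N/k))$, which varies appreciably once $\ln k$ reaches the scale $\sigma\sqrt n$.

## VII. Power laws at other data set sizes

At other sizes, the outputs seen a few times are far from typical and lie outside the range of Theorem 1. We treat them under an additional condition.

Let the filter have finite range and a finite input alphabet. For a finite set $C$, call an input *shared* if it is read both by an output in $C$ and by an output outside $C$. A **switch** consists of three outputs $\pi_0,\pi_1,\pi_2$ on $C$, each of positive probability, with two properties:

- All three force the shared inputs to take one and the same configuration.
- The numbers $\theta_j=\ln[p_C(\pi_j)/p_C(\pi_0)]$, $j=1,2$, are linearly independent over $\mathbb Q$.

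Replacing $\pi_0$ by $\pi_j$ inside any larger output multiplies its probability by exactly $e^{\theta_j}$. Resampling the inputs read by $C$ makes this replacement with positive probability. So $\theta_1,\theta_2\in\mathbb G$, and a filter with a switch is nonarithmetic.

Define, for $b>0$,
$$Z_n(b)=\sum_yp(y)^b,\qquad \psi(b)=\lim_{n\to\infty}\frac1n\ln Z_n(b).\tag{16}$$
The limit exists, as shown in Appendix C, and is convex.

**Theorem 4.** *Let the filter have a switch, with open or periodic boundaries. Suppose that $n^{-1}\ln N\to\nu$ and that $\psi(b)+b\nu$ attains its minimum over $b>0$ at $b=\beta$. Then there are numbers $A_n=e^{n[\psi(\beta)+\beta\nu]+o(n)}\to\infty$ such that, for every fixed integer $k>\beta$,*
$$\frac{\mathcal N_{\rm cum}(k;N)}{A_n}\to\frac{\Gamma(k-\beta)}{\Gamma(k)}\quad\text{in probability}.\tag{17}$$

The proof is in Appendix C. The right side behaves as $k^{-\beta}$ for large $k$. By convexity, the theorem applies to every $\nu$ strictly between $-\psi'(\infty)$ and $-\psi'(0+)$, and every $\beta>0$ occurs. No differentiability of $\psi$ is required. Since $\ln Z_n$ has derivative $-H_n$ at $b=1$, the choice $\nu=h$ gives $\beta=1$. For these filters Zipf's law thus holds along every sequence $N=e^{hn+o(n)}$.

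Appendix D constructs switches, for uniformly random bits, in two cases. The first is the one-dimensional filter that marks the occurrences of any given word of length at least two. The second is the filter that marks isolated ones, in any dimension.

For isolated ones on a ring, Ref. [8] shows that the degeneracy is a product of factors $\tilde d(\ell)=1,1,1,2,4,7,12,\dots$, one for each gap of $\ell$ zeroes. The renewal equation then gives
$$\psi(\beta)=\ln c_\beta-\beta\ln2,\qquad\sum_{\ell\ge1}\tilde d(\ell)^\beta\,c_\beta^{-\ell-1}=1.\tag{18}$$
For integer $\beta$, the $c_\beta$ are the moment constants listed there. Numerically, the cumulative exponent falls from infinity at $\nu\approx0.131$, through one at $\nu\approx0.352$, to zero at $\nu\approx0.584$. The lower end is $\ln(2/z_d)$, where $z_d^n$ is the asymptotic size of the largest degeneracy. The power-law regime therefore begins where the scaling variable $(z_d/2)^nN$ of Ref. [8] starts to grow exponentially.

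## VIII. Discussion and conclusions

The broad distribution found in Ref. [8] does not depend on the solvability of that example. For a nonarithmetic local filter with open boundaries, the degeneracies that account for almost all inputs follow one law, fixed by $H_n$ and $\sigma$. Given an output, the compatible inputs form a disordered system that may have long-range order. Our proof makes no assumption about this system.

The power laws in random data sets are true limit laws under the conditions of Theorems 3 and 4, and their exponent is set by the amount of data. They arise although the specific heat $\operatorname{Var}(W)/n$ stays finite, no variable acts on the whole system, and no measure of information has been optimized. Zipf's law at fixed frequencies in one large sample is therefore not by itself evidence for any of these mechanisms. Subsampling offers a test, since Theorem 4 predicts that the exponent rises as $n^{-1}\ln N$ is reduced.

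Several questions remain open. Theorem 1 gives no rate of convergence, and Theorem 3 holds for most sizes rather than all. Equation (8) does not describe the extreme degeneracies included in the global fit of Ref. [8]. We have not proved the log-normal law on tori of dimension two or more. Finally, we do not know whether Theorem 4 holds for every nonarithmetic filter.

## Appendix A: Flat filters

*Proof of Theorem 2(i).* Let $\Lambda^+$ and $\Lambda^{++}$ be the cube $\Lambda$ enlarged by $r$ and by $2r$ in every direction. Let $X^*$ be $X$ with all inputs in $\Lambda^+$ resampled. By flatness, $W_V(X^*)-W_V(X)\to0$ in $L^2$ as $V\uparrow\mathbb Z^D$.

The outputs in $V\setminus\Lambda^{++}$ read no input in $\Lambda^+$. They are therefore independent of $Y_\Lambda$, and they agree for $X$ and $X^*$. For $V\supset\Lambda^{++}$, the chain rule gives
$$W_V=W_\Lambda+W_{V\setminus\Lambda^{++}}+U_V,$$
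where $U_V$ is minus the logarithm of the conditional probability of the output in $\Lambda^{++}\setminus\Lambda$, given the rest of $Y_V$.

Condition on the event that $X$ produces $u$ and $X^*$ produces $u'$ in $\Lambda$. Its probability is positive and does not depend on $V$. The second requirement involves only $X'$, so $X$ now has its law given $Y_\Lambda=u$. The mean of $U_V(X)$ is then a conditional entropy, which lies between $0$ and $|\Lambda^{++}\setminus\Lambda|\ln q$. By symmetry the same holds for $U_V(X^*)$. Take the conditional mean of $W_V(X^*)-W_V(X)$ and let $V\uparrow\mathbb Z^D$. This proves (i).

*Proof of Theorem 2(ii).* Let $M(n)$ be the number of outputs of length $n$, and let $\lambda=\lim M(n)^{1/n}\in[1,2]$. The outputs form a mixing sofic shift. Hence $\lambda$ is a Perron number, that is, an algebraic integer whose other conjugates have strictly smaller modulus [27, Chaps. 4 and 11].

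By (i), every degeneracy is within a constant factor of $2^n/M(n)$. The number of pairs of inputs with equal outputs thus has growth rate $4/\lambda$. These pairs are the paths in a finite graph, so $4/\lambda$ is the largest eigenvalue of a nonnegative integer matrix.

For any conjugate $\lambda'$ of $\lambda$, the number $4/\lambda'$ is an eigenvalue of the same matrix. Therefore $|\lambda'|\ge\lambda$. So $\lambda$ has no other conjugates, and $\lambda\in\{1,2\}$.

A nonconstant filter has at least $2^{\lfloor n/(2r+1)\rfloor}$ outputs, so it must have $\lambda=2$. Submultiplicativity then gives $M(n)\ge2^n$, and the degeneracies are bounded. ∎

## Appendix B: A counterexample on networks

Gallager [28] proved that there is a $\delta>0$ with the following property. For infinitely many $n$ there are $n/3$ parity checks on $n$ bits, with at most nine bits in a check and three checks on a bit, such that every nonzero solution contains at least $\delta n$ ones.

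Take uniformly random input bits $u_i,v_i$, $1\le i\le n$, and fix an index $j$. The output consists of all $v_i$, the values of all checks on $u$, the products $u_iv_i$ for $i\le j$, and the bits $u_i$ for $i>j$. The hidden bits form the set $S=\{i\le j:v_i=0\}$. The degeneracy is $d=2^{F(S)}$, where $F(S)$ is the dimension of the space of solutions supported in $S$.

Let $a_j=P(d=1)$. Then $a_0=1$ and $a_{j+1}\ge a_j/2$. Also $a_n\to0$, because $F(S)\ge|S|-n/3$. For large $n$ we can therefore choose $j$ with $1/4\le a_j\le1/2$.

Now let each $i\le j$ belong to $S$ independently with probability $t$. Removing from $S$ any site in the support of a solution supported in $S$ lowers $F$ by one. Hence
$$\frac{d}{dt}E_tF=\sum_{i\le j}E_t\big[F(S\cup\{i\})-F(S\setminus\{i\})\big]\ge\delta n\,P_t(F\ge1).$$
For a small constant $c$ and $1/2-c/\sqrt n\le t\le1/2$, the laws $P_t$ and $P_{1/2}$ differ by at most $1/4$ in total variation. So $P_t(F\ge1)\ge1/4$ in this interval, and integration gives $E_{1/2}F\ge c\delta\sqrt n/4$. Since $F=0$ with probability at least $1/4$, its variance is at least a constant times $n$. The same atom rules out a Gaussian limit.

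## Appendix C: Derivation of the power law

Let $P_\beta(y)=p(y)^\beta/Z_n(\beta)$, and let $\omega_n$ be the law of $W-\ln N$ under $P_\beta$. We show that $\omega_n$ is locally proportional to Lebesgue measure. We isolate independent contributions as in Ref. [16], and then use a ratio argument in the manner of Chung and Erdős [29].

### 1. A lower bound

Pack $m\simeq n/(\ell+2r)^D$ cubes of side $\ell$ into the system, with gaps of $2r$ sites between them. Their outputs are independent. For large $n$ they leave at most $\delta n$ sites uncovered, where $\delta=O(1/\ell)$.

Let $z$ be the output on these cubes and $\bar p(z)$ its probability. It has at most $q^{\delta n}$ completions, each of probability at most $\bar p(z)$. The most likely completion $y(z)$ has probability at least $q^{-\delta n}\bar p(z)$. Writing $\zeta(b)$ for the sum in Eq. (16) on one small cube, we obtain
$$q^{-b\delta n}\zeta(b)^m\le Z_n(b)\le q^{\delta n}\zeta(b)^m.\tag{C1}$$
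Thus $\psi$ exists, is the same for both boundary conditions, and is the limit of $\psi_\ell=(\ell+2r)^{-D}\ln\zeta$.

Fix a small $\eta>0$. Since $\beta$ minimizes $\psi(b)+b\nu$ and the $\psi_\ell$ are convex, we can choose $\ell$ so that $\delta\le\eta$ and
$$-\psi_\ell'(\beta+\eta)\le\nu+\eta,\qquad-\psi_\ell'(\beta-\eta)\ge\nu-\eta.$$
Draw the small cubes independently, some with weights $p^{\beta+\eta}$ and the others with weights $p^{\beta-\eta}$. With suitable proportions, the law of large numbers gives $-\ln p(y(z))=n\nu+O(\eta n)$ with probability tending to one.

The input alphabet is finite, so $-\ln\bar p(z)=O(n)$ uniformly. Together with Eq. (C1), this shows that the probability of drawing $z$ is within a factor $e^{O(\eta n)}$ of $P_\beta(y(z))$. Since $\eta$ is arbitrary, for every $\varepsilon>0$ and all large $n$,
$$\omega_n([-\varepsilon n,\varepsilon n])\ge e^{-\varepsilon n}.\tag{C2}$$

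### 2. Approximate invariance

Choose of order $n$ translates of the switch region $C$ whose $2r$-neighborhoods are disjoint and lie in the system. Let $B_0$ be the number of output patterns on one neighborhood.

Under the original law, the output on $C$ is independent of the output outside its neighborhood. Given the latter, some pattern that shows $\pi_0$ on $C$ thus has conditional probability at least $p_C(\pi_0)/B_0$. Under $P_\beta$, the conditional probability of seeing $\pi_0$ is consequently at least $(p_C(\pi_0)/B_0)^\beta/B_0$.

Let $M_j$ count the translates showing $\pi_j$, and put $M=M_0+M_1+M_2$. Comparison with a binomial variable gives a $\gamma>0$ such that $M\ge\gamma n$ outside an event of exponentially small probability.

Condition on the set of these $M$ translates and on the output everywhere else. Then $(M_0,M_1,M_2)$ is multinomial with weights $1,e^{\beta\theta_1},e^{\beta\theta_2}$, and
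$$W=\text{const}-M_1\theta_1-M_2\theta_2.$$
Moving one unit from $M_0$ to $M_j$ multiplies the multinomial probability by $e^{\beta\theta_j}M_0/(M_j+1)$. Fix $\eta>0$. By Hoeffding's inequality, this ratio and the ratio for the reverse move are at least $e^{-\eta}$, except with exponentially small probability. Therefore there is $c(\eta)>0$ such that, for all large $n$ and all Borel sets $J$,
$$\omega_n(J)\le e^\eta\,\omega_n(J+\theta)+e^{-c(\eta)n},\qquad\theta\in\{\pm\theta_1,\pm\theta_2\}.\tag{C3}$$

### 3. The limit

Put $a_n=\omega_n([0,1])$. Since $\theta_1/\theta_2$ is irrational, either half of $[x,x+1]$ can be moved into $[0,1]$ by at most $t=K(1+|x|)$ of the shifts in Eq. (C3), with $K$ constant. Iteration gives
$$\omega_n([x,x+1])\le2e^{t\eta}\big(a_n+te^{-c(\eta)n}\big).\tag{C4}$$
Take $\eta=1$, sum over unit intervals covering $[-\varepsilon n,\varepsilon n]$, and compare with Eq. (C2). As $\varepsilon$ is arbitrarily small, $a_n=e^{-o(n)}$. The exponential errors are thus negligible compared with $a_n$, for every fixed $\eta$.

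By Eq. (C4), for each $\eta>0$ and all large $n$, the measure $\omega_n/a_n$ gives $[x,x+1]$ mass at most $C_\eta e^{2K\eta|x|}$. By Eq. (C3), every vague limit of these measures is invariant under $\theta_1$ and $\theta_2$, hence under all translations. The normalization on $[0,1]$ identifies it as Lebesgue measure. The growth bound extends the convergence to continuous test functions that decay exponentially at both ends.

For $k>\beta$, the function $e^{\beta x}\Pi_k(e^{-x})$ is such a test function. Using Eq. (14),
$$\sum_y\Pi_k(Np(y))=Z_n(\beta)N^\beta\int e^{\beta x}\Pi_k(e^{-x})\,\omega_n(dx)\simeq A_n\frac{\Gamma(k-\beta)}{\Gamma(k)},$$
where $A_n=Z_n(\beta)N^\beta a_n/\beta$.

Finally, since $a_n=e^{-o(n)}$, some output has both $0\le W-\ln N\le1$ and $M\ge\gamma n$. The first property makes its $P_\beta$-probability at least $e^{-\beta}/[Z_n(\beta)N^\beta]$. The second makes that probability exponentially small, because its $M$ switches take independent values under the conditioning above. So $A_n$ grows exponentially, and Eq. (13) completes the proof of Theorem 4. ∎

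## Appendix D: Switches for pattern filters

### 1. Isolated ones in any dimension

Here $Y_i=1$ exactly when $X_i=1$ and all $2D$ nearest neighbors are zero. Let $C=\{i:|i|_1\le7\}$, and let $\pi_0$ have ones exactly at the sites with odd $|i|_1$. Obtain $\pi_1$ by deleting the ones adjacent to the origin. Obtain $\pi_2$ by deleting those adjacent to the origin or to $2e_1$.

The shared inputs are the layers $|i|_1=7$ and $|i|_1=8$. All three patterns force them to be ones and zeroes, respectively. The pattern $\pi_0$ fixes every input that it reads. The pattern $\pi_1$ leaves free only the star centered at the origin. The pattern $\pi_2$ leaves free only two stars with the common leaf $e_1$. In both cases the sole constraint is that the free region contain no isolated one.

In one star, a zero at the center forces all leaves to be zero, and a one requires some nonzero leaf. This gives $4^D$ configurations.

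For two stars, put $m=2D-1$. There are $4^m$ configurations with a zero on the common leaf and $(2^m+1)^2-1$ with a one. The total is $4^D(2^m+1)$.

Hence $e^{\theta_1}=4^D$ and $e^{\theta_2}=4^D(2^{2D-1}+1)$. The second number has an odd prime factor, so $\theta_1$ and $\theta_2$ are linearly independent over $\mathbb Q$.

### 2. Any word in one dimension

Let the filter mark the occurrences of a binary word $w$ of length $\ell\ge2$. Let $G_m$, $m\ge1$, count the words of length $m+\ell$ that begin and end with $w$ and contain no other occurrence.

Consider an output that starts and ends with a one and has successive spacings $m_1,\dots,m_j$ between its ones. It is produced by $\prod_iG_{m_i}$ inputs, and its two end marks fix the shared inputs. The ratios of nonzero products with equal total spacing form a multiplicative group, by concatenation. If this group has two multiplicatively independent elements, concatenating the corresponding outputs gives a switch.

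Suppose it does not. Then its elements involve only finitely many primes. Fix $m_0$ with $G_{m_0}\ne0$. The group contains $G_m^{m_0}/G_{m_0}^m$ whenever $G_m\neq0$, so the nonzero $G_m$ also involve only finitely many primes.

We use the standard generating function [30]. Let $c(z)=\sum z^m$, summed over those $0\le m<\ell$ for which $w$ is compatible with its own shift by $m$. Counting all words that begin and end with $w$ gives
$$1-\sum_{m\ge1}G_mz^m=\Big[c(z)+\frac{z^\ell}{1-2z}\Big]^{-1}=\frac{1-2z}{R(z)},\qquad R(z)=z^\ell+(1-2z)c(z).$$
Since $R(1/2)>0$, the poles are exactly the roots of $R$.

Pólya's theorem [31] applies to a rational power series with integer coefficients whose nonzero coefficients involve finitely many primes. It states that, for some $t$, the coefficients in each residue class modulo $t$ are eventually geometric or zero. Every pole $z$ is then simple and has $z^t$ rational.

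The constant and leading coefficients of $R$ are $\pm1$, so its roots are algebraic units. A rational unit is $\pm1$. All roots of $R$ would therefore be simple and lie on the unit circle.

For $w=01$ or $10$, however, $R(z)=(1-z)^2$. For every other word, $R$ has a root between $0.5$ and $0.7$. Indeed, $R(0.7)\le0.343-0.4<0$ when $\ell\ge3$, and $R(0.7)=-0.19$ for $00$ and $11$. This contradiction proves that a switch exists. ∎
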